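\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{On the Global Stabilization\\ of the Multi-Link Inverted Pendulum on a Cart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wa\.zewski method shows that an inverted pendulum on a cart cannot be globally stabilized by a smooth feedback, even if its angle is treated as a real variable. We prove that this obstruction disappears when a second link is attached. Consider a planar frictionless chain of $n\geqslant2$ massless rods, with arbitrary lengths and point masses and with real angles, driven only by an unbounded horizontal acceleration of the cart. Then each vertical equilibrium can be made globally asymptotically stable by a smooth time-invariant dynamic feedback. The proof rests on a criterion for complete control-affine systems on $\R^d$ that some smooth feedback drives to a discrete set of linearly controllable equilibria. All these equilibria are globally stabilizable by dynamic feedback if and only if the spaces of controlled motions between them are non-empty and path connected.
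\end{abstract}

\section{Introduction}

Once an unstable equilibrium has been stabilized locally, one wants to know whether its basin of attraction can be enlarged to the whole phase space. For continuous feedback this may be impossible for topological reasons. The best known of them is that the phase space must be contractible \cite{BB}, also when the controller has its own dynamics \cite{BK}. For a planar pendulum this reason is easily removed: we let the controller count revolutions, i.e., we treat the angles as real variables.

Polekhin \cite{P18,P19} found a second obstruction, which survives this change. When the rod of a pendulum on a cart is horizontal, the control has no effect on it. Hence the motions that fall and the motions that tend to the upright position without falling form two disjoint open sets, and by connectedness some motion does neither. In \cite{P19} this form of the Wa\.zewski method is stated for general semi-processes and applied to several systems with one passive link.

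Two questions arise. Is a failure of connectedness the only remaining obstruction? And does the obstruction persist for a pendulum with several links? We prove the following.
\begin{itemize}
\item Let a complete control-affine system on $\R^d$ admit a smooth feedback that drives every solution to a discrete set of linearly controllable equilibria. Then all these equilibria can be globally stabilized by smooth dynamic feedback if and only if the spaces of controlled motions between them are non-empty and path connected. It is enough that each such motion can be undone up to homotopy (Theorem \ref{crit}).
\item For every $n\geqslant2$, and for all masses and lengths, the planar $n$-link mathematical pendulum on a cart can be globally asymptotically stabilized by a smooth time-invariant dynamic feedback (Theorem \ref{main}). Here the angles are real, the control and the track are unbounded, and there are no friction and no collisions.
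\end{itemize}
Thus the simple pendulum is the only member of this family whose upright position cannot be globally stabilized, although the number of passive links grows and there is always one control.

Local stabilization of chains on a cart is studied in \cite{LLM}, and controllability of the double pendulum in \cite{Ca}. Results on controllability, or on almost global, hybrid or discontinuous stabilization, do not decide our question, since all of them are available for one link as well \cite{An,ZS,CLSS}. We know of no earlier proof that a cart with passive links can be stabilized from every initial state by a continuous feedback. Homotopies through trajectories of a control system were studied in \cite{CKS} and related to continuous motion planning in \cite{GFS}. The homotopy type of the space of motions is known when the control vector fields alone are bracket generating \cite{DR}, which is never the case for a mechanical system with one control.

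In Section 2 we first prove the criterion and then verify it for the chain by induction on the number of links. In Section 3 we compare the result with the case of one link and classify the swing-up motions of the chain.

\section{Results}

\subsection{Motions and plans}

Consider a smooth ($C^\infty$) system
\begin{equation}\label{sys}
\dot x=f(x)+F(x)u,\qquad x\in\R^d,\quad u\in\R^m.
\end{equation}
We assume that it is \emph{complete}: for every locally integrable control the solutions exist for all $t\geqslant0$. A \emph{controllable equilibrium} is a zero of $f$ at which the linearization of \eqref{sys} is controllable.

\begin{definition}
A \emph{motion} is a triple consisting of an initial state, a duration $T\geqslant0$, and a control $u\in L^1(0,\infty)$ vanishing for $t>T$. The set of motions carries the product topology. A motion with $T=0$ is \emph{empty}.
\end{definition}

We write $\gamma(t)$ for the state of a motion $\gamma$ at time $t$, $\gamma[t,t']$ for its part between $t$ and $t'$, and $\gamma\gamma'$ for $\gamma$ followed by $\gamma'$. Since \eqref{sys} is affine in $u$, these operations are continuous.

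For equilibria $e,e'$, let $P(e,e')$ be the space of motions from $e$ to $e'$. Its path components are called \emph{classes}. Classes are multiplied by concatenation. The class of the empty motion at $e$, which contains every rest at $e$ with zero control, is denoted by $1$. A motion is \emph{invertible} if its class has a two-sided inverse.

\begin{definition}
An equilibrium $e$ is \emph{globally stabilizable} if there is a smooth feedback $u=a(x,z)$, $\dot z=b(x,z)$, where $z\in\R^k$ and $a(e,0)=0$, for which $(e,0)$ is a Lyapunov stable equilibrium attracting all of $\R^d\times\R^k$. A \emph{plan} to $e$ on a compact set $K\ni e$ is a continuous family $\Pi(x)$, $x\in K$, of motions from $x$ to $e$ such that $\Pi(e)$ has zero control.
\end{definition}

We will often use two observations. First, let $e$ be a controllable equilibrium. For $y,y'$ near $e$ and $u$ near zero in $L^1(0,1)$ there is a control that takes $y$ to $y'$ in time $1$, depends continuously on $(y,y',u)$, and equals $u$ whenever $u$ takes $y$ to $y'$. To obtain it, choose $d$ controls that take the linearized system from zero to the vectors of a basis, add their linear combination to $u$, and apply the implicit function theorem. We call this \emph{local steering}.

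Second, let $\gamma$ be a motion of duration $T$ from $x$ to $e$, and let $\Pi$ be a plan on a set containing its trajectory. Then
\begin{equation}\label{switch}
\gamma[0,sT]\,\Pi(\gamma(sT)),\qquad 0\leqslant s\leqslant1,
\end{equation}
joins $\Pi(x)$ to $\gamma$ followed by a rest at $e$, and this path depends continuously on $\gamma$.

The idea of obtaining a feedback from a continuous family of open-loop controls is well known; see the work of Coron \cite{Co92,Co95}. We need the following simple version, in which the controller stores the state.

\begin{lemma}\label{feed}
A controllable equilibrium $e$ is globally stabilizable if and only if there is a plan to $e$ on every compact set containing $e$. In this case one can take $k=d+1$.
\end{lemma}

\begin{proof}
Let $e=0$. Given a stabilizing feedback, we run it from $(x,0)$, $x\in K$, until all these solutions are close to zero, and finish by local steering. This is a plan.

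Conversely, choose a smooth compactly supported feedback $u_0$ with $u_0(0)=0$, and linear coordinates, such that $\langle x,f+Fu_0\rangle<0$ for $0<|x|\leqslant4$. Put $u=u_0(x)+w$. Let $K$ be a ball of radius at least $4$ about zero. We claim that there are $T$ and a smooth function $w(x,t)$, compactly supported in $\R^d\times(0,T)$ and vanishing for $|x|\leqslant2$, such that the input $w(x,\cdot)$ takes each $x\in K$ into the open unit ball at time $T$.

Indeed, a plan gives a continuous map $w\colon K\to L^1$, with $w(0)=0$, that takes $K$ to zero. We cut it off in a very small neighborhood of $x=0$; the final states remain in the unit ball. Before applying it, we wait with $w=0$ for a time that depends continuously on $x$, is zero for $|x|\geqslant4$, and is large for $|x|\leqslant3$. The resulting input vanishes for $|x|\leqslant3$. The unit ball is invariant for $w=0$, so a common final time can be used. Approximation in $C(K,L^1)$ now proves the claim.

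Let $\zeta(x)=\beta(x)x$, where $\beta$ is smooth, $0\leqslant\beta\leqslant1$, $\beta=0$ for $|x|\leqslant1$, and $\beta=1$ for $|x|\geqslant2$. Then $w(\zeta(x),t)=w(x,t)$. Consider controllers
\begin{equation}\label{clock}
u=u_0(x)+w(z,\tau),\qquad \dot z=L(\tau)(\zeta(x)-z),\qquad \dot\tau=1,
\end{equation}
with smooth $L\geqslant0$. Any compact set of pairs $(x,z)$ can be brought into $B=\{|x|<1,\ |z|<1\}$ in one \emph{round} of three phases. The first phase is short, with $w=0$ and $\int L$ large; it leaves $x$ almost unchanged and makes $z$ almost equal to $\zeta(x)$. In the second, $L=0$ and $w$ is the function from the claim; at its end $|x|<1$. In the third, $w=0$ and $\int L$ is large, so that $z$ becomes small.

Put $L=0$, $w=0$ for $\tau\leqslant0$ and fill the positive half-line with rounds of length at least $1$. Let the $j$th round begin at $\tau_j$. We design it for the compact set of values at $\tau_j$ of all solutions that start in the ball of radius $j$ with $\tau\in[-j,\tau_j]$. Then every solution enters $B$.

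Finally, let $\chi(x,z)\in[0,1]$ be smooth, positive exactly on $B$, and equal to $1$ near zero. In \eqref{clock} we add $-\chi z$ to $\dot z$ and put $\dot\tau=1-\chi-\chi\tau$. Nothing changes outside $B$, so every solution still enters $B$. In $B$ we have $u=u_0(x)$ and $\dot z=-(L+\chi)z$. Hence $|x|$ and $|z|$ decrease to zero, and $\dot\tau=-\tau$ once they are small. The origin is globally asymptotically stable.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{crit}
Let $Z$ be a closed discrete set of controllable equilibria of the complete system \eqref{sys}. Suppose that there is a smooth feedback $u(x)$, vanishing on $Z$, under which every solution exists for all $t\geqslant0$ and tends to a point of $Z$. Then the following are equivalent:
\begin{enumerate}
\item[\rm(a)] every point of $Z$ is globally stabilizable;
\item[\rm(b)] $P(e,e')$ is non-empty and path connected for all $e,e'\in Z$;
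\item[\rm(c)] every motion between points of $Z$ is invertible.
\end{enumerate}
If they hold, all the spaces $P(e,e')$ are weakly contractible.
\end{theorem}

\begin{proof}
By Lemma \ref{feed} and \eqref{switch}, (a) implies that $P(e,e')$ is non-empty and weakly contractible. Clearly (b) implies (c). Assume (c), and let $K$ be a cube centered at $e\in Z$. We will construct a plan to $e$ on $K$. The argument is modeled on the proof that a bundle over a cube has a section.

Let $\gamma_x$ be the infinite motion from $x$ under the given feedback. Take disjoint small balls about the points of $Z$, and a continuous function $\beta$ with values in $[0,1]$, supported in these balls and equal to $1$ near $Z$. Suppose that $t$ is an odd positive integer and $\gamma_x(t-1)$ lies in the ball about $e'$. By local steering we replace $\gamma_x[t-1,t+1]$ by a motion with the same ends that passes at time $t$ through $(1-\beta)\gamma_x(t)+\beta e'$, where $\beta=\beta(\gamma_x(t-1))$. The new family, still denoted by $\gamma_x$, is continuous, and $\gamma_e$ has zero control. Moreover, every point has a neighborhood on which $x\mapsto\gamma_x(t)$ is, for some $t$, a constant belonging to $Z$.

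Subdivide $K$ into small cubes, with $e$ as a vertex, so that for each vertex $v$ there is a time $t_v$ for which $\gamma_x(t_v)$ is such a constant on all cubes containing $v$. For a closed face $\sigma$ of any dimension put $t_\sigma=\min_{v\in\sigma}t_v$ and $e_\sigma=\gamma_x(t_\sigma)$, $x\in\sigma$. We look for continuous maps $\omega_\sigma\colon\sigma\to P(e_\sigma,e)$ such that
\begin{equation}\label{compat}
\omega_\sigma(x)=\gamma_x[t_\sigma,t_\tau]\,\omega_\tau(x)\qquad\text{for }x\in\tau\subset\sigma,
\end{equation}
with the empty motion at the vertex $e$. Then $\Pi(x)=\gamma_x[0,t_\sigma]\,\omega_\sigma(x)$ is a well-defined plan.

The subdivided cube is obtained from the vertex $e$ by elementary expansions. Each of them adds a face $\sigma$ and one of its facets $\tau$, the other proper faces of $\sigma$ being already present. Relation \eqref{compat} prescribes $\omega_\tau$ on $\partial\tau$, and $\omega_\sigma$ on the union of those other faces. This union is a retract of $\sigma$. Extend $\omega_\sigma$ provisionally by a retraction, and let $h$ be the restriction of the extension to $\tau$. Put $g(x)=\gamma_x[t_\sigma,t_\tau]$, so that $h=g\omega_\tau$ on $\partial\tau$. It is enough to extend $\omega_\tau$ to $\tau$ so that $g\omega_\tau$ is homotopic to $h$ relative to $\partial\tau$, for then the values required by \eqref{compat} on $\partial\sigma$ extend to $\sigma$.

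Join $g=g_1$ to a constant map $g_0$ by a homotopy $g_s$. Extend $g_s\omega_\tau$ from $\partial\tau$ to a homotopy $h_s$ on $\tau$ with $h_1=h$. By (c), multiplication by $g_0$ is a homotopy equivalence $P(e_\tau,e)\to P(e_\sigma,e)$. Hence $\omega_\tau$ has an extension for which $g_0\omega_\tau$ is homotopic to $h_0$ relative to $\partial\tau$. The maps $g_s\omega_\tau$ and $h_s$ agree on $\partial\tau$, so together they form a continuous family of spheres. This sphere is null-homotopic for $s=0$, and therefore for $s=1$, as required. Lemma \ref{feed} gives (a).
\end{proof}

We now introduce the pendulum. A cart with coordinate $\xi$ moves along a horizontal line and carries a planar chain of $n$ massless rods. The $i$th rod has length $l_i$, makes an angle $\theta_i\in\R$ with the upward vertical, and has a point mass $m_i$ at its far end. Put $M_i=m_i+\dots+m_n$. On $Q=\R^n$, with points $q=(\theta_1,\dots,\theta_n)$, consider the kinetic energy metric and two functions:
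\[
A_{ij}=M_{\max(i,j)}l_il_j\cos(\theta_i-\theta_j),\qquad X=\sum M_il_i\sin\theta_i,\qquad Y=\sum M_il_i\cos\theta_i.
\]
The equations of motion are
\begin{gather}
\nabla_{\dot q}\dot q=uG-g\grad Y,\qquad G=-\grad X,\label{chain}\\
\ddot\xi=u.\label{cart}
\end{gather}
The system is complete, since $|\dot q|$ changes at a rate of at most $\mathrm{const}\cdot(1+|u|)$. Let $Z=\{(q,0)\colon q\in\pi\mathbb Z^n\}$ be the set of vertical equilibria.

\begin{theorem}\label{main}
Let $n\geqslant2$, and let $m_i$, $l_i$, $g$ be arbitrary positive numbers. Then every $e\in Z$ is globally stabilizable for \eqref{chain}. Moreover, the equilibrium $\xi=\dot\xi=0$, $(q,\dot q)=e$ of the system \eqref{chain}, \eqref{cart} on $\R^{2n+2}$ is globally stabilizable by a feedback with $2n+3$ additional variables.
\end{theorem}

If the cart has mass $m_0>0$, the horizontal force on it equals $(m_0+M_1-|G|^2)u$ plus a smooth function of the state. The coefficient is positive by \eqref{norm} below. Hence the theorem also holds with this force as the control.

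The rest of Section 2 is the proof. Let $r_i$ be the position of the $i$th mass, $\mathbf n_i=(\sin\theta_i,\cos\theta_i)$, and let $N_i$ be the thrust in the $i$th rod, with $N_{n+1}=0$. Newton's equations read
\begin{equation}\label{newton}
m_i\ddot r_i=N_i\mathbf n_i-N_{i+1}\mathbf n_{i+1}-m_ig\,(0,1).
\end{equation}

\begin{lemma}\label{hyp}
For $n\geqslant1$, system \eqref{chain} satisfies the hypotheses of Theorem \ref{crit}. The vertical equilibria of \eqref{chain}, \eqref{cart} are controllable as well.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the horizontal coordinate of $r_i$ and $\xi_0=\xi$. The linearized equations are
\[
m_i\ddot\xi_i=k_i(\xi_i-\xi_{i-1})-k_{i+1}(\xi_{i+1}-\xi_i),\qquad k_i=\frac{gM_i}{l_i\cos\theta_i}\ne0,\quad k_{n+1}=0.
\]
The output $\xi_n$ has relative degree $2n+2$. So this system is controllable, and so is its quotient, the linearization of \eqref{chain}.

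Take the damping feedback $u=\dot X$, as in \cite{JQ}. The energy $\frac12|\dot q|^2+gY$ has derivative $-\dot X^2$. We apply LaSalle's principle with the angles taken modulo $2\pi$. On a limit set $u=\dot X=0$, and the sum of equations \eqref{newton} gives $N_1\sin\theta_1=0$. By analyticity one factor vanishes identically along each limit solution. If it is $N_1$, the chain falls freely forever, which is impossible. So the first rod is vertical, and \eqref{newton} gives $N_2\sin\theta_2=0$. Repeating the argument, we see that the limit set consists of vertical equilibria. Being connected, it is one point. Hence the solution converges on the covering space as well.
\end{proof}

It remains to verify (c). We will divide $Q$ into open \emph{cells}, inside which all loops are contractible, separated by hypersurfaces called \emph{walls}. The crossing of a wall turns out to be invertible if the wall bends in both directions. We will see that for $n\geqslant2$ every wall does. Below, a state or a motion is said to lie in a subset of $Q$ if its configurations do.

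\subsection{Fast motions and vibrations of the first rod}

The space $Q$ is isometrically immersed in the space $\R^{2n}$ of positions of the masses relative to the cart, with the metric $\sum m_i|dr_i|^2$. The field $\grad X$ is the tangential part of the unit horizontal translation of all masses, whose squared norm is $M_1$. This translation changes the lengths of the rods at the rates $\sin\theta_1,0,\dots,0$. Therefore
\begin{equation}\label{norm}
|G|^2=M_1-\mu(q)\sin^2\theta_1,
\end{equation}
where $\mu>0$ is the first diagonal entry of the inverse Gram matrix of the gradients of the lengths.

On the set $\Sigma=\{\sin\theta_1=0\}$ the translation is tangent to $Q$, and $G=-l_1^{-1}\cos\theta_1\,\partial/\partial\theta_1$. So $G$ crosses $\Sigma$ transversely, always from a strip $\sin\theta_1>0$ into a strip $\sin\theta_1<0$. An orbit of the flow $\Phi^r$ of $G$ thus meets $\Sigma$ at most once. On the union of the orbits that meet $\Sigma$ we use the coordinates
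\[
q=\Phi^s(c),\qquad s\in\R,\quad c\in\Sigma.
\]
Since $G=\partial/\partial s$, the function $s(t)$ can be prescribed arbitrarily, with $u$ found from the equation for $\ddot s$. The remaining equation does not contain $u$ and has the form
\begin{equation}\label{ceq}
\ddot c=H(c,\dot c,s)+\dot s\,B(c,s)\dot c+\dot s^2k(c,s),
\end{equation}
where $k$ is the $c$-component of $-\nabla_GG$.

For a bounded measurable function $a$ on $[0,1]$, let $E_a(q)$ be the position at time $1$ of the solution of
\begin{equation}\label{free}
\nabla_{q'}q'=aG,\qquad q(0)=q,\quad q'(0)=0.
\end{equation}
Given a state $(q,v)$ and $\varepsilon>0$, put $\omega=(1+|v|)/\varepsilon$ and apply to \eqref{chain} the control $\omega^2a(\omega t)$, $0\leqslant t\leqslant1/\omega$. We call this a \emph{fast move}. In the time $\omega t$ the initial speed is at most $\varepsilon$ and the gravity is at most $g\varepsilon^2$. Hence the configuration follows \eqref{free} with an error $O(\varepsilon)$, uniformly in $q$, in $v$, and in uniformly bounded $a$.

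\begin{lemma}\label{slide}
Let $\varepsilon,L>0$.
\begin{enumerate}
\item[\rm(i)] {\rm(Sliding.)} There is a motion, depending continuously on its initial state $(q,v)$ and on $r\in[-L,L]$, that stays within $\varepsilon$ of the arc of the orbit between $q$ and $\Phi^r(q)$, ends within $\varepsilon$ of $\Phi^r(q)$, and is empty for $r=0$.
\item[\rm(ii)] {\rm(Landing.)} For some $\delta>0$ there is a motion, depending continuously on an initial state $(q,v)$ with $|s|<\delta$, that stays within $\varepsilon$ of $q$, ends with $s=\dot s=0$, and has zero control if $(q,v)\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the constant control $2h$ we have $E_{2h}(q)=q+hG(q)+O(h^2)$. So $N$ sufficiently accurate fast moves with $h=r/N$ follow Euler's polygon for $G$, and we take $N$ large. For $|r|$ less than a small $r_0$ the whole motion stays near $q$, and we keep only the fraction $|r|/r_0$ of it. This proves (i).

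For (ii), pass to the time $\omega t\in[0,1]$, where $\omega=(1+|v|)/\delta$. Prescribe $s$ as the cubic polynomial with the given initial data and zero final data. Then $s$, $s'$ and $c'(0)$ are $O(\delta)$, while $c''$ is a quadratic form in $(s',c')$ plus $O(\delta^2)$. Hence the solution exists and the configuration moves by $O(\delta)$. The estimates are uniform by periodicity in the angles.
\end{proof}

For $n\geqslant2$ each component of $\Sigma$, with the induced metric, is the configuration space of the \emph{short chain} formed by the links $2,\dots,n$. Its functions $X$ and $Y$ are the restrictions of ours, up to a constant. Its control field $G'$ is thus the orthogonal projection of $G$ to $T\Sigma$. We now show that vibrations of the first rod turn the first mass into a cart for the short chain. The use of terms quadratic in the velocity of a prescribed coordinate is classical in vibrational control; see \cite{BR}.

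\begin{lemma}[Imitation]\label{imit}
Let $n\geqslant2$ and $\varepsilon>0$. For every continuous compact family of motions of the short chain in $\Sigma$, there is a continuous family of motions of \eqref{chain}, with the same initial states and durations, whose configurations at all times and whose final states are $\varepsilon$-close to the given ones. A rest at a point of $Z$ with zero control is imitated by itself.
\end{lemma}

\begin{proof}
We have $\nabla_GG=\frac12\grad|G|^2$ and $\sin\theta_1=-s/l_1+O(s^2)$. By \eqref{norm},
\[
-\nabla_GG=\mu l_1^{-2}s\grad s+O(s^2).
\]
On $\Sigma$ write $\grad s=|\grad s|^2G+V$, with $V$ tangent to $\Sigma$. Orthogonal projection to $T\Sigma$ gives $V=-|\grad s|^2G'$. Thus
\[
k(c,s)=-s\,b(c)G'(c)+O(s^2),\qquad b>0.
\]

Let $u_0(c,\dot c)$ be the control that keeps $s\equiv0$; it vanishes on $Z$. Projecting \eqref{chain} to $T\Sigma$, we see that $\ddot c=H(c,\dot c,0)$ is the equation of the short chain with the control $u_0$. A motion of the short chain with a control $u'$ therefore satisfies
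\begin{equation}\label{ref}
\dot c=p,\qquad \dot p=H(c,p,0)-b(c)G'(c)\,w(t),
\end{equation}
where $w=(u_0-u')/b$ is computed along this motion. For the full chain put $\dot c=J(c,s)p$, where $\partial_sJ=BJ$ and $J(c,0)=I$. Then \eqref{ceq} becomes
\begin{equation}\label{act}
\dot c=p+O(s),\qquad \dot p=H(c,p,0)+O(s)-\bigl(b(c)G'(c)+O(s)\bigr)s\dot s^2,
\end{equation}
uniformly for $(c,p)$ in compact sets.

Fix a smooth function $\chi\geqslant0$ with compact support in $(0,1)$ and $\int\chi\chi'^2=1$. Let $T$ be the duration of the given motion and let $h>0$ be small. Denote by $w_j$ the mean of $w$ on $[jh,(j+1)h]$, multiplied by $\min\{1,\max\{0,T/h-j-1\}\}$. On this interval prescribe
\[
s(t)=(w_jh^2)^{1/3}\chi(t/h-j),\qquad\text{so that}\quad s\dot s^2=w_j\chi\chi'^2.
\]
The function $s$ depends continuously on the given motion in the $C^2$ norm. It satisfies $s=\dot s=0$ at $t=0$ and $t=T$, and it vanishes if $w=0$. Also $\|s\dot s^2\|_{L^1}\leqslant\|w\|_{L^1}$.

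As $h\to0$, both $s(t)$ and $\int_0^t(s\dot s^2-w)$ tend to zero uniformly over the family, because a compact subset of $L^1$ is uniformly integrable. While $(c,p)$ stays bounded, integration by parts gives $\int_0^tb(c)G'(c)(s\dot s^2-w)\to0$. Gronwall's inequality with the weight $1+|w|$ now shows that, for small $h$, the solution of \eqref{act} exists on $[0,T]$ and converges uniformly to that of \eqref{ref}. Finally, $p=\dot c$ at $t=T$.
\end{proof}

\subsection{Cells}

\begin{definition}
A \emph{cell} is the union of the orbits of $G$ through a set $S\subset\Sigma$ of the following kind. For $n\ne2$, $S$ is a component of $\Sigma$. For $n=2$, $S$ is a component of $\Sigma\cap\{\cos\theta_2\ne0\}$.
\end{definition}

The cells are open, connected and pairwise disjoint. Each of them contains a point of $Z$, and together they contain $Z$. For $n=1$ they are the intervals between the horizontal positions. So for $n=2$ the sets $S$ are the cells of the short chain.

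\begin{lemma}\label{cell}
Suppose that $n\leqslant2$, or that the first assertion of Theorem \ref{main} holds for $n-1$ links. Let $C$ be a cell and let $K\subset TC$ be a compact set containing $e\in Z$. Then there is a plan to $e$ on $K$ that lies in $C$.
\end{lemma}

\begin{proof}
We slide by $r=-s$ and land, so accurately that the motions lie in $C$. They end in a compact subset of $TS$. For $n=1$ we are done. Otherwise, the short chain has a plan to $e$ on this subset that lies in $S$. For $n=2$ this is the case just proved, and for $n\geqslant3$ it follows from Lemma \ref{feed}. We imitate this plan and finish by local steering. If the imitation is accurate enough, these motions lie in $C$. At $e$ all the controls used are zero.
\end{proof}

The next lemma says that, from almost anywhere, we can make a detour through an equilibrium and come back close to the same configuration, and that this detour can be grown continuously from the empty motion. Nothing is required of the final velocity.

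\begin{lemma}\label{detour}
For $n\geqslant1$ there is an open dense set $Q^\circ\subset Q$, contained in the union of the cells, with the following property. Let $x$ be a state with configuration $q\in Q^\circ$, let $C$ be its cell, and let $O$ be a neighborhood of $q$. Then there are continuous families of motions $\alpha_t$, $\beta_t$, $0\leqslant t\leqslant1$, such that
\begin{itemize}
\item $\alpha_t$ starts at $x$ and ends in $C$;
\item $\beta_t$ starts at the final state of $\alpha_t$ and ends in $O$;
\item $\alpha_0$ and $\beta_0$ are empty, and $\alpha_1$ ends at a point of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$. Let $\Sigma^\circ=\Sigma$ for $n=1$. For $n\geqslant2$ let $\Sigma^\circ$ be the union of the sets given by the lemma for the short chain in the components of $\Sigma$. Let $Q^\circ$ be the union of the orbits through $\Sigma^\circ$.

This set is open. To see that it is dense, note that $X$ is a Morse function whose minima have $\sin\theta_1=-1$ and whose maxima have $\sin\theta_1=1$. An orbit that stays in a strip $\sin\theta_1>0$ lies on the stable manifold of a critical point other than a minimum. An orbit that stays in a strip $\sin\theta_1<0$ lies on the unstable manifold of a critical point other than a maximum. So the orbits that miss $\Sigma$ have measure zero.

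Let $q=(s_0,c_0)$. Choose a connected open neighborhood $O'\subset\Sigma^\circ$ of $c_0$ with $\{s_0\}\times O'$ in the interior of $O$, and put $V=\R\times O'\subset C$. It is enough to find families for which $\beta_t$ ends in $V$. Indeed, we can then append to $\beta_t$ an accurate slide by $r=s_0-s$, which is empty for $t=0$.

We build the families in three stages. First, $\beta$ is empty and $\alpha$ runs through the initial parts of a slide by $-s_0$ followed by a landing, all inside $V$. This ends at a state $x'\in TO'$. For $n=1$ we have $x'\in Z$, and the proof is complete.

Second, take the families $\alpha'_t$, $\beta'_t$ of the short chain for $x'$ and $O'$. Imitate $\beta'_t$ so accurately that the imitations end in $V$. By compactness, their controls still lead into $V$ from all states within some $\delta>0$ of the final state of $\alpha'_t$. Now append to $\alpha$ an imitation of $\alpha'_t$ that ends in $C$ and has error less than $\delta$, and let $\beta$ use the controls just chosen.

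Third, append to $\alpha$ a growing part of the local steering motion to the equilibrium at which $\alpha'_1$ ends, keeping the control of $\beta$ fixed. If the last imitation was accurate enough, this motion stays in $C$ and within $\delta$ of the equilibrium.
\end{proof}

\subsection{Walls}

\begin{definition}
A \emph{wall} is a connected, embedded, cooriented analytic hypersurface $W\subset Q$ that is disjoint from the cells and has a neighborhood whose other points all belong to cells.
\end{definition}

Let $\phi$ be the signed distance to $W$, defined in a thin tubular neighborhood. The points with $\phi>0$ lie in one cell $C_+$, and those with $\phi<0$ lie in one cell $C_-$.

\begin{definition}\label{pos}
A point $p\in W$ is \emph{positive} if there are a control $a$ and a neighborhood $O$ of $p$, inside the tubular neighborhood, such that $E_a(O)\subset C_+$, and $E_{ha}(q)\in C_+$ for all $h\in[0,1]$ and all $q\in O$ with $\phi(q)>0$. \emph{Negative} points are defined by reversing the coorientation.
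\end{definition}

We call a set \emph{thin} if it is contained in countably many submanifolds of $Q$ of codimension at least two.

\begin{lemma}\label{walls}
Let $n\geqslant2$. The complement of the cells is the union of countably many walls and a thin set. Every wall contains both positive and negative points, and its remaining points form a thin set.
\end{lemma}

\begin{proof}
\emph{Step 1: saddles.} The critical points of $X$ are the configurations with all rods horizontal, and the index is the number of rods with $\sin\theta_i=1$. Every orbit of $G$ converges to critical points in both time directions. The isometry $q\mapsto-q$ takes $G$ to $-G$ and permutes the cells, so it is enough to study the orbits that stay in a strip $\sin\theta_1>0$. They lie on the stable manifolds of the critical points of this strip. The points of index at least two give a thin set.

Let $q_*$ be a point of index one in the strip, and let $W$ be its stable manifold. It is analytic and contractible. It lies in the strip, since no orbit enters the strip. Let $\lambda_i$ be the value of $l_i\sin\theta_i$ at $q_*$; then $\lambda_1>0$, and $\lambda_i<0$ for $i\geqslant2$. In the coordinates $\eta=q-q_*$ we have
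\begin{equation}\label{saddle}
A_{ij}=A^*_{ij}\cos(\eta_i-\eta_j),\qquad A^*_{ij}=M_{\max(i,j)}\lambda_i\lambda_j,\qquad X=\sum M_i\lambda_i\cos\eta_i.
\end{equation}
The reflection $\rho\colon\eta\mapsto-\eta$ preserves the metric, $X$ and $W$, permutes the cells, and exchanges the two sides of $W$.

The linear part of $G$ is $D=(A^*)^{-1}\operatorname{diag}(M_i\lambda_i)$. It is invertible, self-adjoint with respect to $A^*$, and has one positive eigenvalue. With $y_i=\sum_{j\leqslant i}\lambda_j\nu_j$, the equation $D\nu=\Lambda\nu$ gives
\[
M_j\nu_j=\Lambda\sum_{i\geqslant j}m_iy_i,\qquad y_{j-1}=y_j-\lambda_j\nu_j.
\]
So $\nu$ is determined by $y_n$, and all eigenvalues are simple. For $\Lambda>0$ and $y_n=1$ we obtain successively $\nu_n>0$, $y_{n-1}>0$, \dots, $y_1>0$, $\nu_1>0$. From now on $\nu$ denotes this eigenvector. The tangent space of $W$ at $q_*$ is its orthogonal complement, i.e., the kernel of the covector $\ell$ with components $\ell_j=M_j\lambda_j\nu_j$.

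\emph{Step 2: the list of walls.} The number $X(q_*)$ is the least critical value in the strip. Hence both unstable orbits of $q_*$ leave the strip and meet $\Sigma$. For $n\geqslant3$ they therefore lie in cells. Let us check this for $n=2$. Put $\psi=\theta_2-\theta_1$ and $\Delta=m_1+m_2\sin^2\psi$. Inverting $A$, we find
\begin{equation}\label{two}
G=\Bigl(\frac{m_2\cos\psi\cos\theta_2-M_1\cos\theta_1}{l_1\Delta},\ \frac{M_1\sin\psi\sin\theta_1}{l_2\Delta}\Bigr),\qquad \mu=\frac{m_1M_1}{\Delta}.
\end{equation}
We may take $q_*=(\pi/2,-\pi/2)$. The second row of $D\nu=\Lambda\nu$ is $M_1(\nu_1-\nu_2)=\Lambda m_1l_2\nu_2$, so $\nu_1>\nu_2>0$. The orbit leaving $q_*$ in the direction $-\nu$ thus enters the triangle $\theta_1>0$, $\theta_1-\pi<\theta_2<-\pi/2$. There $\theta_2$ decreases, and on the side $\psi=-\pi$ the field $G=(-l_1^{-1}\cos\theta_1,0)$ points inward. So the orbit meets $\Sigma$ with $-\pi\leqslant\theta_2<-\pi/2$ and lies in a cell. The other unstable orbit is its image under $\rho$.

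Fix a point on each unstable orbit. An orbit that starts close to $q_*$, off the local stable manifold, passes close to one of these two points. Since the cells are open and invariant, it lies in a cell. Transporting this neighborhood of $q_*$ by the flow, we see that $W$ is a wall.

For $n\geqslant3$ we have now accounted for the whole complement of the cells. For $n=2$ there remain the orbits through the points of $\Sigma$ with $\cos\theta_2=0$. In the coordinates $(s,c)$ they are isolated lines $c=\mathrm{const}$, so they are walls too.

\emph{Step 3: a test.} For any wall $W$ and a bounded control $a$, consider the convergent series
\begin{equation}\label{series}
\phi(E_{ha}(p))=\sum_{j\geqslant1}h^j\phi_j(p),\qquad p\in W.
\end{equation}
Its coefficients are analytic. Suppose that $\phi_j$ is the first of them that does not vanish identically. If $p'$ is the foot point of $q$ on $W$, then
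\[
\phi(E_{ha}(q))=h^j\bigl(\phi_j(p')+O(h)\bigr)+\phi(q)\bigl(1+O(h)\bigr).
\]
Hence a point with $\phi_j>0$ is positive: in Definition \ref{pos} we take the control $h_0a$ with a small $h_0>0$, and then a sufficiently small $O$. Likewise, a point with $\phi_j<0$ is negative. The zeros of $\phi_j$ form a thin set. So it is enough to find, for each wall, a control for which $\phi_j$ takes both signs.

\emph{Step 4: stable manifolds.} Let $W$ be as in Step 1. Since $\phi_j\circ\rho=-\phi_j$, we only need a control for which \eqref{series} is not identically zero. Suppose that there is none. We first show that $W$ is then totally geodesic.

Let $\mathcal S$ be the geodesic spray on $TQ$, and let $\hat V$ be the vertical lift of a vector field $V$. Start from $(p,0)$, $p\in W$, and follow the fields $\mathcal S+a_i\hat G$ for times $t_1,\dots,t_N$. The final value of $\phi$ is analytic in these times. Multiplying all times by $h$ gives the same final configuration as multiplying all $a_i$ by $h^2$. So this function vanishes near the origin on every ray with $t_i>0$, and its Taylor series is zero. As the constants $a_i$ are arbitrary, every product of the operators $\mathcal S$ and $\hat G$, applied to $\phi$, vanishes at $(p,0)$.

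Put $G_1=G$ and $G_{i+1}=\frac12(\nabla_GG_i+\nabla_{G_i}G)$. By the formula of Lewis and Murray \cite{LM}, $[\hat G_i,[\mathcal S,\hat G]]=2\hat G_{i+1}$. Therefore on $W$
\[
d\phi(G_i)=\hat G_i\mathcal S\phi=0,\qquad 2\Hess\phi\,(G_i,G_j)=\hat G_i\hat G_j\mathcal S^2\phi=0.
\]
We have $G_i=D^i\eta+O(|\eta|^2)$, and the eigenvalues of $D$ are distinct and non-zero. By the Vandermonde determinant, $G_1,\dots,G_{n-1}$ are linearly independent on some open subset of $W$. The second fundamental form of $W$ vanishes there, and by analyticity it vanishes everywhere.

Let $n\geqslant3$. By \eqref{saddle}, the first derivatives of the metric vanish at $q_*$. The only non-zero components of the curvature tensor there are, up to its symmetries and the sign convention, $R_{ijij}=\partial_i\partial_jA_{ij}=A^*_{ij}$. For a vector $v$ consider the two-form $\Omega_v=R(\cdot,\cdot,v,\nu)$, with components $A^*_{ij}(v_i\nu_j-v_j\nu_i)$. Since $W$ is totally geodesic, $\Omega_v$ vanishes on $\ker\ell$ for $v\in\ker\ell$; that is, $\Omega_v\wedge\ell=0$. This also holds for $v=\nu$, and hence for all $v$. But for the third coordinate vector $v$, the $(1,2,3)$-component of $\Omega_v\wedge\ell$ is
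\[
A^*_{13}\nu_1\ell_2-A^*_{23}\nu_2\ell_1=-m_1M_3\lambda_1\lambda_2\lambda_3\nu_1\nu_2\ne0,
\]
a contradiction.

Let $n=2$. The functions $(Y,\theta_2)$ are global coordinates in the strip. In these coordinates \eqref{two} gives
\[
G=\mu\sin\theta_1\Bigl(\cos\theta_1,\ \frac{\sin\psi}{m_1l_2}\Bigr).
\]
By \eqref{newton} with $g=0$, along a geodesic $(\ddot Y,\ddot\theta_2)$ equals $N_1$ times the vector in parentheses. So an orbit of $G$ that is a geodesic is a straight segment in the $(Y,\theta_2)$-plane. A branch of $W$ joins two distinct critical points of the strip, and $Y=0$ at both. Hence $Y=0$ on this branch. Then $dY(G)=0$ gives $\cos\theta_1=0$, and $Y=0$ gives $\cos\theta_2=0$. Thus the branch consists of critical points, a contradiction.

\emph{Step 5: the additional walls for $n=2$.} By \eqref{ceq} with $g=0$, the constant control $h$ in \eqref{free} changes $c$ by $h^2k/12+O(h^3)$. So we have to show that $k$ changes sign along the wall. Both $G$ and $\nabla_GG$ are gradients. Therefore, up to a non-vanishing factor, $k$ is the Jacobian determinant of the functions $\Delta^{-1}\sin^2\theta_1$ and $X$. Up to a positive factor, this determinant is
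\[
\sin\theta_1\,\bigl(l_2\Delta\cos\theta_1\cos\theta_2+Y\sin\theta_1\sin\psi\cos\psi\bigr).
\]
On the orbit through $(0,\pi/2)$ formula \eqref{two} gives $\theta_2=\pi/2-l_1\theta_1^2/(2l_2)+O(\theta_1^3)$. The last expression then equals $\frac32M_1l_1\theta_1^3+O(\theta_1^4)$, which changes sign. All the other additional walls are obtained from this one by $q\mapsto-q$, by $\rho$, and by translations through $2\pi\mathbb Z^2$.
\end{proof}

\subsection{Crossing a wall}

Let $n\geqslant2$, and assume the hypothesis of Lemma \ref{cell}. System \eqref{chain} is reversible: a motion run backward, with the opposite velocities, is again a motion. By Lemma \ref{cell} and \eqref{switch}, any state in a cell can be joined to any point of $Z$ in this cell by a motion lying in the cell, and this motion is unique up to homotopy with fixed ends. By reversibility the same holds in the opposite direction. In particular, a motion between points of $Z$ that lies in one cell is invertible.

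Fix a point $e_C\in Z$ in each cell $C$. Let $\gamma$ be any motion that starts in a cell $C$ and ends in a cell $C'$. We extend it, inside these two cells, to a motion from $e_C$ to $e_{C'}$, and denote the class of the result by $[\gamma]$. From the preceding paragraph and the continuity of plans we obtain:
\begin{enumerate}
\item[(B1)] $[\gamma]$ does not change under deformations during which both ends stay in cells;
\item[(B2)] $[\gamma]=1$ if $\gamma$ lies in a cell;
\item[(B3)] $[\gamma\gamma']=[\gamma][\gamma']$ if $\gamma$ ends at a point of $Z$.
\end{enumerate}

A \emph{crossing} of a wall $W$ is a motion that meets $W$ once, transversely and at an interior moment, and otherwise lies in cells. All crossings of $W$ in the same direction have the same class $[\,\cdot\,]$. Indeed, by (B1) we can shrink a crossing to a short motion, then deform its control to zero, and then move its state on $W$ through the connected set of states on $W$ with velocity pointing to the given side. Let $\kappa_+$ be the class of crossings toward $\phi>0$, and $\kappa_-$ the class of crossings toward $\phi<0$. Time reversal exchanges these two classes.

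\begin{lemma}\label{cross}
For each wall from Lemma \ref{walls}, the classes $\kappa_\pm$ are invertible. If $\sigma$ is a crossing at a positive or negative point, and $\gamma$ is a motion from a cell to the initial state of $\sigma$, then $[\gamma\sigma]=[\gamma][\sigma]$.
\end{lemma}

\begin{proof}
Let $p$ be a positive point, with $O$ and $a$ as in Definition \ref{pos}. Let $x_t$, $0\leqslant t\leqslant1$, be a path of states in $O$, where $x_0$ lies in $Q^\circ\cap\{\phi<0\}$ and $x_1$ lies in $\{\phi>0\}$. We claim that there is a class $\iota$ such that
\begin{equation}\label{iota}
[\gamma_1]=[\gamma_0]\,\iota
\end{equation}
for every continuous family of motions $\gamma_t$ that start at a fixed state in a cell and end at $x_t$.

Take $\alpha_t$, $\beta_t$ from Lemma \ref{detour} for $x_0$ and $O$. Let $\mathcal F_h$ denote the fast move with the control $ha$, applied from the state at which the preceding motion ends. We choose it so accurate that $\mathcal F_1$ leads into $C_+$ from all states $x_t$ and from the final states of all $\beta_t$. We also require that, from $x_1$, all moves $\mathcal F_h$ with $0\leqslant h\leqslant1$ end in $C_+$ and $\mathcal F_0$ lies in $C_+$. Then (B1) and (B3) give
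\[
[\gamma_1]=[\gamma_1\mathcal F_0]=[\gamma_1\mathcal F_1]=[\gamma_0\mathcal F_1]=[\gamma_0\alpha_1\beta_1\mathcal F_1]=[\gamma_0\alpha_1]\,[\beta_1\mathcal F_1].
\]
Since $\alpha_t$ ends in a cell for all $t$, we have $[\gamma_0\alpha_1]=[\gamma_0]$. So \eqref{iota} holds with $\iota=[\beta_1\mathcal F_1]$.

Now let $\sigma$ be a crossing at $p$. By (B1), we may shorten $\sigma$ and lengthen $\gamma$ so that $\sigma$ lies in $O$. We may also perturb the initial state of $\gamma\sigma$, keeping its control, so that the end of $\sigma$ with $\phi<0$ lies in $Q^\circ$. Take for $x_t$ the states of $\sigma$, ordered from this end. Apply \eqref{iota} to the initial parts of $\gamma\sigma$ and to the initial parts of $\sigma$. Using (B2), we obtain
\begin{align*}
[\gamma\sigma]&=[\gamma]\,\iota, & [\sigma]&=\iota &&\text{if $\sigma$ goes toward }\phi>0,\\
[\gamma]&=[\gamma\sigma]\,\iota, & 1&=[\sigma]\,\iota &&\text{if $\sigma$ goes toward }\phi<0.
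\end{align*}

The second line shows that $\kappa_-$ has a right inverse. The wall also has a negative point, so $\kappa_+$ has a right inverse. By time reversal both classes have left inverses, and hence are invertible. In the second line we therefore have $\iota=[\sigma]^{-1}$, and both lines give $[\gamma\sigma]=[\gamma][\sigma]$. Crossings at negative points are treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use induction on $n\geqslant2$, so that Lemma \ref{cell} is available. Let $\gamma$ be a motion between points of $Z$. By (B1), the class $[\gamma]$ does not change if we approximate the control by a smooth one and slightly move the initial state $y$. For each $t$ the map $y\mapsto q(t;y)$ is a submersion. By the transversality theorem, for almost every $y$ the curve $q(t;y)$ avoids the thin sets of Lemma \ref{walls} and is transverse to all the walls.

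The moments at which this curve is outside the cells form a closed discrete set, hence a finite one. So the motion either lies in one cell or is a concatenation of crossings at positive or negative points. By Lemma \ref{cross}, $[\gamma]$ is invertible. The class of the original motion differs from $[\gamma]$ by two invertible factors, namely motions within cells between points of $Z$. Thus condition (c) holds. Theorem \ref{crit} and Lemma \ref{hyp} give the first assertion.

To include the cart, we construct plans for \eqref{chain}, \eqref{cart}. Given a compact set of states, a plan for \eqref{chain} brings the chain to $e$ and leaves $(\xi,\dot\xi)$ in a compact set. By Lemma \ref{hyp} and local steering, for each small $\zeta\in\R^2$ there is a control that takes $(0,0,e)$ to $(\zeta,e)$ in time $1$. It is continuous in $\zeta$ and vanishes for $\zeta=0$. The same control takes $(\xi,\dot\xi,e)$ to $((\xi+\dot\xi,\dot\xi)+\zeta,e)$.

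If the velocity of the cart is $v$, then $N$ such steps with $\zeta=(0,-v/N)$ stop it at some position $\xi_1$. Then $N'$ steps with $\zeta=(-\xi_1/N',0)$ bring it to zero. The numbers $N$ and $N'$ can be chosen uniformly on the compact set. We have obtained a plan, and Lemma \ref{feed} completes the proof.
\end{proof}

\section{Examples}

\subsection{The pendulum with one link}

For $n=1$ equation \eqref{chain} is $l\ddot\theta=g\sin\theta-u\cos\theta$. We recall the argument of \cite{P18,P19}, which also covers dynamic feedback. Suppose that the upright position has been globally stabilized, and consider the connected set of closed-loop states with $|\theta|<\pi/2$.

By asymptotic stability, the states whose solutions never become horizontal form a non-empty open subset. A solution that becomes horizontal for the first time has $\dot\theta\ne0$ at that moment. Otherwise, since $l\ddot\theta=g\sin\theta$ there, it would have been below the horizontal just before. So the remaining states also form an open subset, which is clearly non-empty. This contradiction, together with Theorem \ref{main}, gives the following.

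\begin{corollary}
The upright equilibrium of \eqref{chain}, \eqref{cart} is globally stabilizable if and only if $n\geqslant2$.
\end{corollary}

The same obstruction applies to any number of simple pendulums hinged side by side on one cart. So it is the serial connection of the links that matters, and not their number. For pendulums side by side, the hypersurfaces $\cos\theta_i=0$ are tangent to the control field and totally geodesic. This is exactly what Step 4 of Lemma \ref{walls} rules out for a chain.

\subsection{Swinging up a chain}

Let us now take the angles in \eqref{chain} modulo $2\pi$, with no condition on the final state of the cart. A motion from the hanging equilibrium to the upright one turns each rod through an odd multiple of $\pi$. These $n$ numbers do not change under deformations. Lifting the motions to $Q$ and applying Theorems \ref{crit} and \ref{main}, we see that there are no other invariants.

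\begin{corollary}
For $n\geqslant2$, every vector of odd multiples of $\pi$ is the vector of rotations of some swing-up motion of \eqref{chain}. The swing-up motions with a given vector of rotations form a weakly contractible space. In particular, any two of them can be deformed into each other through swing-up motions.
\end{corollary}

\section{Conclusion}

The argument of \cite{P19} rules out global stabilization by splitting a set of motions into two open parts. Theorem \ref{crit} is a converse for systems that can be damped to linearly controllable equilibria: if the spaces of motions between these equilibria are non-empty and do not split, there is no further obstruction to stabilization by dynamic feedback. For the simple pendulum the horizontal position produces such a splitting. For a chain, the walls that replace the horizontal position bend both ways, and the splitting disappears.

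Theorem \ref{main} is an existence result. Its proof uses large and rapidly oscillating controls, and the feedback cannot be periodic in the angles \cite{BB}. We have not shown that a static feedback or a bounded control is sufficient. Lemma \ref{imit} also uses the assumption that the masses are concentrated at the joints, and the case of rods with their own inertia remains open.

\end{document}
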